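# Explainable Clustering with Power Objectives: Optimal Prices in Every $\ell_p$ Norm, Deferred Thresholds, and the Cost of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable clustering assigns points to clusters through a decision tree with $k$ leaves and axis-parallel cuts. We determine the price of this restriction for the objective $\sum_x\|x-c(x)\|_p^z$, for every $p\in[1,\infty]$ and every $z>1$. In dimension $d\ge16\ln k$, the price is
$$\Theta_{p,z}\big(k^{z-1}\max\{1,d^{z/p-1}\}\big).$$
For the $\ell_p^p$ objective, this closes the gap between the bounds $\Omega(k^{p-1})$ and $O(k^{p-1}\log^2k)$ of Gamlath, Jia, Polak, and Svensson for every $p>1$. It also shows that the price is bounded independently of the dimension exactly when $z\le p$. For finite $p$, one random tree built from the centers alone is optimal for all $z\in(1,p]$ at once. The construction grows the tree before fixing its thresholds. It then places them so that a point cut off from its own center still finds another center at a comparable scale.

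## 1 Introduction

A cheap clustering can be hard to describe, because the boundary between two nearest-center cells may involve every feature. Dasgupta, Frost, Moshkovitz, and Rashtchian [DFMR] proposed to describe $k$ clusters by a tree with $k$ leaves, each of whose nodes compares one coordinate with a threshold. The *price of explainability* is the worst-case ratio between the cost of the best such tree and the cost of the best unrestricted clustering.

The price depends on the objective. For $k$-medians in $\ell_1$, it is $\Theta(\log k)$ [GPSY, MS23]. For the $\ell_p^p$ objective, Gamlath et al. [GJPS] proved a lower bound of $\Omega(k^{p-1})$ and an upper bound of $O(k^{p-1}\log^2k)$. At $p=2$, the excess factor was reduced to $\log k$ by Esfandiari, Mirrokni, and Narayanan [EMN], and to $\log\log k$ by Gupta, Pittu, Svensson, and Yuan [GPSY]. The latter authors conjectured that the lower bound is tight at $p=2$, and announced that their ideas extend to $p\ge2$. Since a logarithm is necessary at $p=1$, it is natural to ask whether one remains necessary for some $p>1$.

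**Resolution of the $\ell_p^p$ question.** No logarithm remains: the price is $\Theta_p(k^{p-1})$ for every $p>1$. We prove this as part of a classification in which the norm and the power vary independently (Theorem 4.3). For example, Euclidean clustering with power $z$ has price $\Theta(k^{z-1})$ for $1<z\le2$, and $\Theta(k^{z-1}d^{z/2-1})$ for $z>2$. The linear rate conjectured for $k$-means is the point $p=z=2$ of this classification.

**Three difficulties and how the construction meets them.** First, the usual charge for separating a point from its center is the diameter of the current cell. A few remote centers can make this charge much too large. When $z<2$, the potential $m^{z-1}$ of a cell with $m$ centers is concave, so unbalanced cuts release too little potential to pay it. We instead control where the separated point lands. At each cut we choose only a narrow window, and copy the centers inside it to both children. The threshold is placed after the rest of the tree is known.

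Second, this requires a tree that keeps near and remote centers apart while having far fewer leaves than a window can hold centers. We build it from short random sketches of the distance to a median.

Third, short sketches need the centers to lie close to a box of moderate diameter. Restoring this property cancels the guarantee of recent windows. We restore it at random times, and only when few centers are at the current scale. These two choices gain a factor $(\log k)^{z-o(1)}$ against a loss of $(\log k)^{1+o(1)}$, which suffices for every $z>1$.

**Contributions.**

1. **An optimal tree for all powers up to $p$.** For $1<p<\infty$, one random tree has ratio $O_{p,z}(k^{z-1})$ at every point and for every $z\in(1,p]$. It never inspects the data (Theorem 3.3).
2. **The maximum norm.** A deterministic construction has ratio $O_z(k^{z-1})$ in $\ell_\infty$ (Theorem 4.1).
3. **The exact cost of dimension.** For $z>p$, an additional factor $d^{z/p-1}$ is necessary and sufficient (Theorem 4.3).

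**Reading order.** Section 2 fixes notation. Section 3 assembles the random tree from three modules, and Section 4 derives the classification. The proofs are in the appendices, which begin with an index.

**Related work.** Our cut distribution is a dyadic version of the median-anchored cuts of Makarychev and Shan [MS21, MS22]. Makarychev, Papanikolaou, and Shan [MPS] extended those cuts to $\ell_p$ with power $z=1$. Keeping thresholds away from center coordinates is standard for $k$-means [GJPS, EMN, MS21, CH]. Our rule that restricts each cut to $O(\log k)$ scales adapts the exclusion of cuts between close centers in [GJPS, MS21]. The lower bound adapts the instances of [GJPS, EMN].

Copying points near a cut to both children is familiar from nearest-neighbor search [Ind, LMGY]. Here the copies are temporary and only guide the thresholds. The interval-growing step in our maximum-norm proof is in the spirit of [Ind, CH]. The role of dimension was studied in [LM, CH], and the $\ell_p^p$ price is also considered in [Kul, Appendix E]. We know of no earlier matching upper bound for $\ell_p^p$ with $1<p<2$, or for finite powers $z>1$ with $z\ne p$. All proofs below are self-contained.

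## 2 Model and notation

A *threshold tree* is a binary tree whose internal nodes, also called cuts, test conditions $x_i\le\theta$. A point *arrives* at the nodes to which these tests route it.

**Definition 2.1 (Price of explainability).** Assigning each point $x$ of a finite set in $\mathbb R^d$ to a center $c(x)$ costs $\sum_x\|x-c(x)\|_p^z$. Consider the least cost of a threshold tree with at most $k$ leaves and one freely chosen center per leaf. Divide it by the least cost of any assignment to $k$ centers. The price $\mathrm{PoE}_{p,z}(k,d)$ is the supremum of this ratio over data sets with positive optimum.

A tree *separates* a set $\mathcal C$ of distinct centers if exactly one center arrives at each leaf. Then $T(x)$ denotes the center in the leaf of $x$. To *prune* a tree, delete the subtrees at which no center arrives and suppress nodes with one child. If $x$ and some center arrive at a node before pruning, then $x$ still ends in that node's subtree afterwards.

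In Section 3 and Appendices B–D, we fix $1<p<\infty$ and write $\|\cdot\|$ for the $\ell_p$ norm. The letter $C$ denotes constants depending on $p$ and $z$. Medians are coordinatewise, with at most half of the points strictly on either side. Boxes are axis-parallel.

**Bands.** Given an *anchor* $o\in\mathbb R^d$, a *band* consists of a coordinate $i$ and an interval $I=o_i\pm[\ell,2\ell)$ with $\ell\in2^{\mathbb Z}$. Its weight is $w(I)=\ell^p$. A point $y$ *reaches* the band if $\pm(y_i-o_i)\ge\ell$, and *passes* it if $\pm(y_i-o_i)\ge2\ell$. The band *fits* a box if $\ell$ is at most the box's side length in coordinate $i$. The side of a cut containing $o$ is *inner*, and the other side is *outer*.

A *list of intensity $\tau$* on a family of bands is a Poisson process on the time interval $[0,1]$ in which band $I$ occurs at rate $\tau w(I)$.

Suppose at most $n$ points of a given set lie in a band, where $n\ge1$. Delete from the band everything within $\ell/(128n)$ of their coordinates or of its endpoints. An *$n$-safe threshold* is a uniform point of the remainder. Its density is at most $2/\ell$.

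**Parameters.** For $k$ at least a sufficiently large constant $k_0(p)$, put $A=20\cdot8^p$ and
$$L=\lceil\log_2k\rceil,\quad \lambda=\lceil\log_2L\rceil,\quad Q=2^{\lambda^2},\quad K=2^{\lambda^3},\quad G=6\lambda^3,$$
$$H=\lfloor L/\lambda^{12}\rfloor,\quad \varepsilon=\lambda^6/H,\quad \Lambda=2^HK,\quad J=2^{\lambda H},\quad n_0=k/Q.$$
Write $a\ll b$ if every fixed power of $a$ is $o(b)$. We repeatedly use
$$\lambda\ll L\ll Q\ll K\ll\Lambda\ll J\ll k.\tag{2.1}$$

## 3 Tree modules and their guarantees

### 3.1 Radial sweeps: cut around a median

A *state* $(U,o,R)$ is a node with a set $U\subseteq\mathcal C$ of *members*, all within distance $R$ of the anchor $o$. The root state has all centers as members, their median as anchor, and any valid radius. A band is *live* if some member reaches it and no center within $R/k^2$ of $o$ reaches it.

To *apply* a list, make one cut for each occurrence, in order. Each cut splits the current node, and its inner child becomes the current node. An outer child with members $U'$ starts the state $(U',\operatorname{median}(U'),4R)$.

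A *sweep* applies a list of intensity $\tau=AL/R^p$. Its last inner node, with members $U'$, starts the state $(U',o,R/2)$. The sweep *fails* if some point of this $U'$ is farther than $R/2$ from $o$.

The *plain algorithm* takes $m\le k$ centers. It sweeps every state with at least two members, using live bands and $m$-safe thresholds. It restarts if any sweep fails, and prunes the result.

**Proposition 3.1 (Plain algorithm).** For every center $c$, every $x\in\mathbb R^d$, and every $z\in(1,p]$,
$$\mathbb E\|x-T(x)\|^z\le CL^3m^{z-1}\|x-c\|^z.$$

Appendix B proves this. The factor $L^3$ is harmless once $m\le k/K$, so the remaining task is to reach that size cheaply.

### 3.2 Sorting trees: keep near and far centers apart with few leaves

The number of random cuts between a point and an anchor estimates their distance. The next module records only the first few such cuts. It then repairs or discards the few points whose distance was misjudged.

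**Lemma 3.2 (Sorting tree).** Let $U$ have at most $k/K$ points and diameter $\Delta>0$. Let $O$ be a set of at most $\lambda^3$ anchors, each within $Q^2\Delta$ of every point of $U$. Suppose every point of $U\cup O$ is within $\Delta/\sqrt K$ of a box of diameter at most $J^2\Delta$. There are a random threshold tree and a random set $X\subseteq U$ with the following properties.

1. The tree has at most $\sqrt k+|U|/K^4$ leaves, and $|X|\le|U|/K^4$.
2. Suppose $c\in U\setminus X$ and $c'\in U$ share a leaf. Then $\|c'-o\|\le128\|c-o\|$ for every $o\in O$ with $\|c-o\|\ge\Delta/(2Q^2)$.
3. For $c\in U$, $x\in\mathbb R^d$, and $z\in(1,p]$, some cut of the tree separates $x$ from $c$ with probability at most $CQ^{5p}(k/K)^{z-1}(\|x-c\|/\Delta)^z$.

Appendix C proves this.

### 3.3 Deferred thresholds: grow the tree before placing its cuts

We first build a *skeleton*, in which some cuts have a window in place of a threshold. Each state inherits a box $B$ from its parent state. A state is *big* if $|U|>k/K$, and *small* otherwise.

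A member of a big state is *deep* if it is within $R/Q^2$ of the anchor. Let $n$ count the other members, and put $\bar n=n+n_0$. The state is *thick* if $n>\varepsilon k$, and *thin* if $n_0<n\le\varepsilon k$. All counts of members refer to the set $U$ with which the state begins.

Draw independent coins $\xi_1,\xi_2,\dots$, each equal to one with probability $\varepsilon$. Process every big state by Steps 1–3.

1. **Decide whether to peel.** Inspect the preceding $G$ states on the path from the root, or all of them if there are fewer.
   - If one is thick, do not peel.
   - If none is thick but one is thin, this is a *coin state*. The $j$th coin state of a path peels exactly when $\xi_j=1$.
   - Otherwise, peel. In particular, the root peels.

   The state fails if neither it nor any of its $H$ predecessors peels.

2. **Peel, if so decided.** Call a band *heavy* if more than $k/J$ members reach it. Replace $B$ by the box that extends from $o$, in each coordinate direction, by four times the length of the longest heavy band in that direction, or by zero if there is none. Apply a list of intensity $AL(\Lambda/R)^p$ on the live bands that are not heavy, with $(k/J)$-safe thresholds. The state fails if a remaining member is farther than $R/\Lambda$ from $B$.

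3. **Sweep with windows.** A band is *active* if it is live, fits $B$, and is reached by at most $n_0$ deep members. Divide each active band into $K^2$ equal windows. A window is *admissible* if it contains at most $4\bar n/K^2$ members and at most $4n_0/K^2$ deep members. By Markov's inequality, at least half of the windows are admissible.

   Sweep the active bands, choosing a uniform admissible window at each occurrence. A member of the current node that lies in the window is *caught* and becomes a member of both children. Every other member goes to its own side. The state fails if the sweep fails or has more than $J^{3p}$ cuts.

A failed state is abandoned together with its children. The remaining steps complete the tree.

4. **Sort.** At each small state whose members and box satisfy the hypotheses of Lemma 3.2, attach a sorting tree. Let $O$ consist of the anchors of earlier states on its path that satisfy those hypotheses. Other small states are leaves.

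5. **Accept.** A center is *doubled* if two cuts on one root-to-leaf path catch it. Accept the skeleton if no state failed, at most $k/K^3$ centers are doubled, and the sizes of the small states sum to at most $20k$. Otherwise restart with fresh randomness.

6. **Choose guards.** Let $v$ be a window cut in a state of radius $R$. Its *frontier* contains, on each downward path, the first node strictly below $v$ that has member diameter at most $R/Q^2$, starts a state that peels, or is a leaf.

   For each frontier node $f$, consider the members of $f$ that are caught by $v$ and are not doubled. If there are any, choose one whose coordinate lies farthest toward the side of $v$ containing $f$. This center is a *guard* of $v$.

7. **Place the thresholds.** A center in the window of $v$ is *protected* if it is deep in that state, is doubled, is a guard of $v$, or belongs to the set $X$ of some sorting tree. With $\ell$ the band length, delete from the window everything within
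   - $\ell/(128K^2)$ of an endpoint,
   - $\ell/(128\bar n)$ of a member in the window, or
   - $\ell/(128n_0)$ of a protected center.

   Choose the threshold uniformly from the remainder.

8. **Finish.** At each leaf, run the plain algorithm on the centers that actually arrive there. Prune the resulting tree.

For fewer than $k_0$ centers, use the plain algorithm with parameter $k_0$ instead.

**Theorem 3.3 (Optimal tree for all powers up to $p$).** Let $1<p<\infty$, and let $\mathcal C\subset\mathbb R^d$ contain $k$ centers. The construction returns a threshold tree that separates $\mathcal C$. For every $z\in(1,p]$ and every $x\in\mathbb R^d$,
$$\mathbb E\|x-T(x)\|_p^z\le C_{p,z}\,k^{z-1}\min_{c\in\mathcal C}\|x-c\|_p^z.$$

Appendix D proves this. A point separated from $c$ typically follows a copy of $c$ down to the frontier, where a guard also arrives. It then pays about $\|c-o\|^z$ rather than $R^z$.

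## 4 The price in every regime

### 4.1 The maximum norm: balance a weighted potential

In $\ell_\infty$, a single coordinate realizes the diameter. Give each center a mass comparable to the $z$th root of its cluster's cost, and use the $z$th power of a cell's mass as the potential.

**Theorem 4.1 (Maximum norm).** For every $z>1$, $\mathrm{PoE}_{\infty,z}(k,d)\le C_zk^{z-1}$.

Appendix E proves this.

### 4.2 Matching instances: fill every coordinate with centers

Let every coordinate of the centers be a permutation of $\{1,\dots,k\}$. Then every cut between centers is within distance one of some center.

**Proposition 4.2 (Lower bound).** For $p\in[1,\infty]$, $z>1$, $k\ge2$, and $d\ge16\ln k$,
$$\mathrm{PoE}_{p,z}(k,d)\ge64^{-z}k^{z-1}\max\{1,d^{z/p-1}\}.$$

**Theorem 4.3 (Classification).** In the same range,
$$\mathrm{PoE}_{p,z}(k,d)=\Theta_{p,z}\big(k^{z-1}\max\{1,d^{z/p-1}\}\big).$$
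The upper bound holds in every dimension.

Appendix F proves both statements.

## 5 Conclusion

For every power $z>1$, the price of explainability in high dimension grows as $k^{z-1}$, with no logarithmic correction in any $\ell_p$ norm. Up to constants, the norm matters only through a dimension factor, which appears when the power exceeds $p$. Our constants are large and have not been optimized. The classification does not address $z=1$ or the sharp rates for $d=o(\log k)$.

## Appendix A. Proof map and result index

| Result | Role | Uses |
|---|---|---|
| Lemmas B.1–B.3 | Band weights, separation rates, and sums along a path | Definitions |
| Proposition 3.1 | Finishes small cells | B.1–B.3 |
| Lemma 3.2 | Sorts by distance with few leaves | B.1, B.2 |
| Lemmas D.1–D.4 | The skeleton is accepted and leaves room for thresholds | B.1, B.3, 3.2 |
| Lemma D.5 | Locates a separated point | D.1, 3.2 |
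| Theorem 3.3 | Upper bound for $1<z\le p<\infty$ | All of the above |
| Theorem 4.3 | Classification | 3.3, 4.1, 4.2 |

## Appendix B. Radial estimates

Throughout Appendices B–D, fix $z\in(1,p]$, a center $c$, and a point $x$. Put $r=\|x-c\|$. We may assume $r>0$.

**Lemma B.1 (Band weights and medians).**

(a) The bands reached by $y$ have total weight at most $2\|y-o\|^p$. Those passed by $y$ have total weight at least $(\|y-o\|/4)^p$.

(b) The bands fitting a box $B$ have total weight at most $4(\operatorname{diam}B)^p$. The bands passed by $y$ that do not fit $B$ have total weight at most $2(\operatorname{dist}(y,B)+\operatorname{dist}(o,B))^p$.

(c) The bands that are reached by a member but are not live have total weight at most $2(R/k)^p$.

(d) If every point of a finite set is within $\rho$ of a box, then its median is within $2\rho$ of the box.

*Proof.* For $a>0$, the sum of $\ell^p$ over dyadic $\ell\le a$ is at most $2a^p$. The largest dyadic $\ell\le a/2$ exceeds $a/4$. These facts give (a) and the first part of (b).

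Let $B_i$ be the $i$th side of $B$. A passed band that does not fit has $|B_i|<\ell\le|y_i-o_i|/2$. Therefore
$$\ell\le|y_i-o_i|-|B_i|\le\operatorname{dist}(y_i,B_i)+\operatorname{dist}(o_i,B_i).$$
Summing and using the triangle inequality completes (b).

By (a), the weight in (c) is at most $2k(R/k^2)^p\le2(R/k)^p$.

For (d), in each coordinate at least half of the points are at least as far from $B_i$ as the median is. Summing $p$th powers bounds the median's distance by $2^{1/p}\rho$. ∎

Part (d), applied to the box $\{o\}$, shows that the radius $4R$ of an outer child is valid.

Write $[c_i,x_i]$ for the interval between $c_i$ and $x_i$. For a band $I$ of length $\ell$ in coordinate $i$, define
$$\phi_n(I)=\frac{|I\cap[c_i,x_i]|}{\ell}\,\mathbf 1\Big\{|x_i-c_i|\ge\frac{\ell}{128n}\Big\}.$$
If $c$ is a member, an $n$-safe threshold in $I$ separates $x$ from $c$ with probability at most $2\phi_n(I)$.

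**Lemma B.2 (Separation rate).**
$$\sum_Iw(I)\phi_n(I)\le(128n)^{z-1}r^z(\|c-o\|+r)^{p-z}.$$

*Proof.* Put $\delta_i=|x_i-c_i|$ and $y_i=|c_i-o_i|$. A contributing band has both $\ell\le128n\delta_i$ and $\ell\le y_i+\delta_i$. Hence
$$\ell^{p-1}\le(128n\delta_i)^{z-1}(y_i+\delta_i)^{p-z}.$$
The bands of one coordinate are disjoint, so the sum is at most $(128n)^{z-1}\sum_i\delta_i^z(y_i+\delta_i)^{p-z}$. Apply Hölder's inequality. ∎

Divide a path of states into *epochs*, starting a new epoch at each move to an outer child. Number the epochs from zero. Within an epoch, the anchor is fixed and the radius halves from one state to the next.

Every member of an outer child lies strictly on one side of the median anchor. States in epoch $e$ therefore have at most $k2^{-e}$ members. Call a state *idle* if all its members are within $R/k^2$ of its anchor. An idle state has no live band.

**Lemma B.3 (Sums along a path).** In either algorithm, a path has at most $k(L+1)(2L+1)$ states that are not idle. Moreover, for $\gamma\ge1$,
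$$\sum_{\substack{\text{states on the path}\\ c\in U,\ r\le\gamma R}}R^{z-p}\sum_{I\text{ live}}w(I)\phi_n(I)\le C\gamma^pL^2n^{z-1}r^z.$$

*Proof.* At most $L+1$ epochs have members. Within one epoch, a fixed distance belongs to $(R/k^2,R]$ for at most $2L+1$ states. This proves the first claim.

If a band is live, the least distance from $o$ to a center reaching it belongs to $(R/k^2,R]$. Each band is therefore live in at most $2L+1$ states of an epoch. Every state in the sum has $R\ge(\|c-o\|+r)/(2\gamma)$. Apply Lemma B.2 in each epoch. ∎

A state with two members has radius at least half the least distance between centers. Thus the depth of the tree of states is bounded in terms of the input.

*Proof of Proposition 3.1.* By Lemma B.1, a member farther than $R/2$ from $o$ passes live bands of weight at least $\frac12(R/8)^p$. It stays on the inner side throughout the sweep with probability at most $e^{-10L}\le k^{-10}$. Hence a sweep fails with conditional probability at most $k^{-9}$, and an idle sweep cannot fail.

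The swept states lie on at most $k$ paths, so at most $k^3$ of them are not idle. A run therefore succeeds with probability at least $1/2$. Conditioning on success at most doubles the expectation of any nonnegative quantity.

If $x$ is never separated from $c$, then $T(x)=c$. If they are first separated in a state of radius $R$, then $\|T(x)-c\|\le2R$. The case $R<r$ contributes at most $(2r)^z$. The states containing $c$ form a path, and each one with $R\ge r$ contributes at most
$$(2R)^z\,\frac{AL}{R^p}\sum_{I\text{ live}}2w(I)\phi_m(I)$$
in conditional expectation. Lemma B.3 bounds the total by $CL^3m^{z-1}r^z$. ∎

## Appendix C. Sorting trees

*Proof of Lemma 3.2.* A *test* is a pair $(o,\sigma)$, where $o\in O$ and $\sigma$ is a power of two in $[\Delta/(2Q^2),2Q^2\Delta]$. There are at most $\lambda^6$ tests. For a given test, call a point of $U$ *near* if its distance from $o$ is at most $\sigma$, and *far* if that distance exceeds $64\sigma$.

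Use only bands that fit the given box. By Lemma B.1, a near point reaches weight at most $2\sigma^p$. A far point passes weight at least
$$(16\sigma)^p-2(2\Delta/\sqrt K)^p\ge15\sigma^p.$$

Put $s=\lambda^4$. For each test, independently draw a *short list* of intensity $s/\sigma^p$ and a *long list* of intensity $L/\sigma^p$, both with $(k/K)$-safe thresholds. A point's *count* is the number of short-list cuts that have it on the outer side.

Let $X$ consist of the points that, for some test, are near and have count at least $6s$. Call a far point *missed* if its count is below $6s$. Comparison with Poisson variables of means $2s$ and $15s$ bounds the two error probabilities, for one point and one test, by
$$e^{2s(e-1)-6s}\le e^{-s}\qquad\text{and}\qquad e^{6s-15s(1-1/e)}\le e^{-s}.$$

A *repair* consists of a test, a missed point, and a cut of that test's long list having the point on its outer side. The following four events hold together with probability at least $1/2$.

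- Every short list has at most $J^{3p}$ cuts. Its mean length is at most $4s(2J^2Q^2)^p$, so Markov's inequality applies.
- For every test, near point, and far point, some long-list cut has the near point inner and the far point outer. The bands passed by the far point and not reached by the near point have weight at least $13\sigma^p$. Each requirement thus fails with probability at most $e^{-13L}$.
- We have $|X|\le|U|/K^4$. The expected size of $X$ is at most $\lambda^6e^{-s}|U|$, and $K\ll e^s$.
- There are at most $|U|/K^4$ repairs. By independence of the lists, their expected number is at most $\lambda^6e^{-s}|U|\cdot2L(2Q^4)^p$.

Condition on these events. For each test in turn, the tree queries the short-list cuts in order, stopping after $6s$ outer answers or at the end of the list. The positions of the outer answers determine the outcome. This produces at most
$$(J^{3p}+1)^{6s\lambda^6}=2^{O(L/\lambda)}\le\sqrt k$$
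leaves. Next, for each repair, split the leaf currently containing the missed point by the repair's cut. Each repair adds one leaf. This proves property 1.

For property 2, let $\sigma$ be the least power of two with $\sigma\ge\|c-o\|$. Then $(o,\sigma)$ is a test, and $c$ is near with count below $6s$. A far point in the same leaf has the same short-list answers, so it is missed. One of its repairs then separates it from $c$, a contradiction. Hence $\|c'-o\|\le64\sigma\le128\|c-o\|$.

Property 3 is trivial if $r>\Delta$. Otherwise, Lemma B.2 bounds the expected number of separating cuts in all lists by
$$C\lambda^6L\,(2Q^2/\Delta)^p\,(k/K)^{z-1}r^z(2Q^2\Delta)^{p-z}.$$
Conditioning costs at most a factor two, and $\lambda^6L\le Q$. ∎

## Appendix D. Deferred thresholds

Unless stated otherwise, probabilities refer to one run of Steps 1–4, without conditioning on acceptance.

### D.1 The skeleton

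**Lemma D.1 (Invariants).**

(a) Big states occur only in epochs $e<\lambda^3$. Along any path, the values $n$ of the big states sum to at most $6\lambda^2k$.

(b) A family of big states, none an ancestor of another, has size at most $2K$.

(c) At the start of a sweep, $\operatorname{diam}B\le16J2^HR$. The anchor and all remaining members are within $2R/K$ of $B$.

(d) The inactive bands passed by a remaining member have total weight at most $3R^p/Q$.

*Proof.* Epoch $e$ has at most $k2^{-e}$ members. Each of them is a non-deep member in at most $2\lambda^2+1$ states of that epoch. This gives (a).

A cut catches at most $W=8k/K^2$ members, and the members of each child are members of the parent. Hence the sum of $(|U|-W)_+$ over the two children is at most its value at the parent. This value is at most $k$ at the root and at least $k/(2K)$ at a big state. This gives (b).

Let $R_0$ be the radius at the latest peel. By Lemma B.1(a), the heavy bands at that peel had total weight at most $2JR_0^p$. Thus $\operatorname{diam}B\le16JR_0$. The members surviving the peel are within $R_0/\Lambda$ of $B$. The current anchor either belongs to $B$ or is a median of such survivors. Since $R_0\le2^HR$, Lemma B.1(d) gives (c).

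The bands reached by more than $n_0$ deep members have total weight at most $(k/n_0)\cdot2(R/Q^2)^p\le2R^p/Q$. By Lemma B.1(b,c), the other two restrictions remove passed weight at most $2(4R/K)^p+2(R/k)^p$. This gives (d). ∎

**Lemma D.2 (Copies are rare).** Put $\beta=8AL\lambda^3/K^2$.

(a) Suppose each state $u$ containing $c$ receives a number $a_u\ge0$ when it is created, and these numbers sum to at most $a$ along every path. Then $\mathbb E\sum_ua_u\le2a$.

(b) The center $c$ is doubled with probability at most $2\beta^2$. It belongs to at most two small states in expectation.

*Proof.* Condition on the coins. In a big state $u$, the expected number of cuts catching $c$ is at most
$$\beta_u=\frac{AL}{R^p}\cdot2\|c-o\|^p\cdot\frac2{K^2}.$$
Within an epoch, the ratios $(\|c-o\|/R)^p$ sum to at most two. The numbers $\beta_u$ therefore sum to at most $\beta$ along every path.

In expectation, $u$ has at most $1+\beta_u$ child states containing $c$. Let $a'$ and $\beta'$ be the parts of the budgets $a$ and $\beta$ not used by its proper ancestors. Induction on the remaining depth bounds the expected sum over its subtree by
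$$a_u+(1+\beta_u)(a'-a_u)e^{\beta'-\beta_u}\le a'e^{\beta'}.$$
Since $e^\beta\le2$, this proves (a).

Until it is first caught, $c$ follows a single path. That first catch occurs with probability at most $\beta$. Conditionally on it, each of the two copies is caught again with probability at most $\beta$. This bounds the probability of doubling.

Finally, the number of small states containing $c$ is at most one plus the number of catches. By (a), its expectation is at most $1+2\beta$. ∎

**Lemma D.3 (Acceptance).** The skeleton is accepted with probability at least $1/2$.

*Proof.* By Lemma D.1(a), a path has at most $6\lambda^2/\varepsilon$ thick states. They forbid at most $6\lambda^2G/\varepsilon\le H/2$ peels. Similarly, a path has at most $6\lambda^2QG$ coin states. A failure in Step 1 thus requires at least $H/2$ consecutive zeros among the first $6\lambda^2QG$ coins. Its probability is at most
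$$6\lambda^2QG\,e^{-\varepsilon H/2}=o(1).$$

Consider a peel. If a member $y$ lies outside the new box in coordinate $i$, the longest band it passes there has length greater than $|y_i-o_i|/4$. This band is not heavy. Hence a member farther than $R/\Lambda$ from $B$ passes non-heavy bands of weight at least $(R/(4\Lambda))^p$. At least half of this weight is live, by Lemma B.1(c). The member survives the peel with probability at most $k^{-10}$.

In a sweep, Lemma D.1(d) shows that a member farther than $R/2$ from the anchor passes active weight at least $\frac12(R/8)^p$. It also survives with probability at most $k^{-10}$. The length of the sweep is Poisson with mean at most $4AL(16J2^H)^p\le J^{2p}$. It exceeds $J^{3p}$ with probability at most $e^{-J}\le k^{-9}$.

Idle states cannot fail in Steps 2–3. By Lemmas B.3 and D.1(b), there are at most $k^3$ other big states. The probability of any failure is therefore $o(1)$.

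By Lemma D.2(b) and Markov's inequality, the other two acceptance conditions fail with probabilities at most $2\beta^2K^3=o(1)$ and $1/10$. ∎

### D.2 Placing the thresholds

**Lemma D.4 (Room in every window).** In an accepted skeleton, every path below a window cut $v$ meets its frontier no later than the $G$th state below $v$. The frontier has at most $k/K^3$ nodes. Step 7 deletes less than half of the window.

*Proof.* Let $R$ be the radius of the state containing $v$. A path has at most $\lambda^3$ outer moves. The $G$th state below $v$ therefore has radius at most $2^{3\lambda^3-G}R=R/K^3$. Its member diameter is at most $R/Q^2$, which proves the first claim.

Consider the big states that contain a cut below or equal to $v$ and strictly above the frontier. By Lemma D.1(b), there are at most $2KG$ of them. Only their sweeps are involved, so each has at most $J^{3p}+1$ relevant child states. Including the leaves of sorting trees, the frontier has size at most
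$$2KG(J^{3p}+1)\sqrt k+20k/K^4\le k/K^3.$$

Thus the guards of $v$, the doubled centers, and all the sets $X$ together contain at most $3k/K^3\le4n_0/K^2$ centers. With the deep members, the window has at most $8n_0/K^2$ protected centers. The three deletions in Step 7 remove at most $1/64$, $1/16$, and $1/8$ of the window. ∎

For a window cut $v$ with window $V$ in band $I$, define
$$\psi_n(v)=\frac{2|V\cap[c_i,x_i]|}{|V|}\,\mathbf 1\Big\{|x_i-c_i|\ge\frac{\ell}{128n}\Big\}.$$
Given an accepted skeleton, $\psi_n(v)$ bounds the probability that the threshold of $v$ separates $x$ from $c$ and $|x_i-c_i|\ge\ell/(128n)$. Although the threshold depends on the whole skeleton, $\psi_n(v)$ is known as soon as the window is drawn. Each window has probability at most $2/K^2$, so
$$\mathbb E[\psi_n(v)\mid I\text{ and the past}]\le4\phi_n(I).\tag{D.1}$$

### D.3 Where a separated point lands

Write $U_v$ for the members of a node $v$. Every center that arrives at $v$ belongs to $U_v$.

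Consider a cut that has $c$ as a member and whose threshold separates $x$ from $c$. Call it an *escape* if it does not catch $c$. If it catches $c$, call it *long* when $|x_i-c_i|\ge\ell/(128n_0)$, and *short* otherwise. A state is *interrupted* if one of its descendants at most $G$ states later peels.

**Lemma D.5 (Landing).** Suppose the skeleton is accepted and $x$ is first separated from $c$ at its cut $v$. Put $Y=\|T(x)-c\|$. If $v$ is a window cut, let $o$ and $R$ be the anchor and radius of its state. At least one of the following holds.

1. Some escape $v'$ satisfies $Y\le2Q^2\operatorname{diam}U_{v'}$.
2. The cut $v$ is long, and $Y\le2R$.
3. The cut $v$ is the first to catch $c$, the center $c$ is not deep there, the state of $v$ is interrupted, and $Y\le2R$.
4. The cut $v$ is the first to catch $c$, and $Y\le129\|c-o\|$.

*Proof.* Both $x$ and $c$ arrive at $v$, so $Y\le\operatorname{diam}U_v$. This gives alternative 1 if $v$ is an escape, and alternative 2 if it is long.

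Suppose $v$ is short. Then $c$ is not protected. In particular, it is not doubled, so $v$ is its first catch. Also, $c$ belongs to no set $X$, and $\|c-o\|>R/Q^2$.

Follow $x$ in the unpruned tree to the frontier node $f$ of $v$. If $c\notin U_f$, there is an escape $v'$ strictly between $v$ and $f$. It satisfies $\operatorname{diam}U_{v'}>R/Q^2$. Since $Y\le2R$, alternative 1 holds.

Now suppose $c\in U_f$. Then Step 6 chose a guard $g$ for $f$. By symmetry, assume that $f$ lies to the right of the threshold $\theta$ of $v$. We have $c_i\le\theta\le x_i$ and $g_i\ge c_i$. If $g_i\le\theta$, the protection of $g$ would give
$$x_i-c_i\ge\theta-g_i\ge\ell/(128n_0),$$
contrary to $v$ being short. Hence $g$ goes right at $v$.

The guard is a member of every ancestor of $f$. Since it is not doubled, no other cut on this path catches it. It therefore arrives at $f$, and consequently $T(x)\in U_f$.

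If $\operatorname{diam}U_f\le R/Q^2$, then $Y\le\|c-o\|$, and alternative 4 holds. If $f$ starts a state that peels, Lemma D.4 gives alternative 3.

Otherwise $f$ is a leaf belonging to a small state whose diameter $\Delta$ satisfies $R/Q^2<\Delta\le2R$. No peel has occurred since $v$, so this state has the box used at $v$. Lemma D.1(c) and (2.1) show that Lemma 3.2 applies to it, with $o\in O$. Moreover, $\|c-o\|\ge\Delta/(2Q^2)$. Thus $\|T(x)-o\|\le128\|c-o\|$, which gives alternative 4. ∎

### D.4 The expected cost

*Proof of Theorem 3.3.* Take $c$ to be a center nearest to $x$. For $k<k_0$, Proposition 3.1 suffices. Assume $k\ge k_0$.

If no skeleton cut separates $x$ from $c$ along their common route, they reach a leaf with at most $k/K$ centers. Step 8 then costs at most $CL^3(k/K)^{z-1}r^z\le Ck^{z-1}r^z$.

It remains to bound the contribution to $\mathbb EY^z$ of each alternative in Lemma D.5. Outcomes with $Y\le129r$ contribute at most $Cr^z$ in total, so we discard them. For the others, first average over Step 7 using the quantities $\psi_n$. This leaves nonnegative sums that are defined for every skeleton. By Lemma D.3, we lose at most a factor two by estimating these sums without conditioning on acceptance.

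*Alternative 1: escapes.* An escape in a big state is charged $(4Q^2R)^z$, and only states with $r\le Q^2R$ matter. Peels use $(k/J)$-safe thresholds. An escape in a sweep requires $|x_i-c_i|\ge\ell/(128K^2)$, because $c$ lies outside the window.

Apply Lemma B.3 with $\gamma=Q^2$ along each path, using (D.1) for sweeps. Then apply Lemma D.2(a). Peels and sweeps contribute at most
$$CQ^{4p}L^3\big(\Lambda^p(k/J)^{z-1}+K^{2(z-1)}\big)r^z.$$
A sorting tree containing an escape is charged $(2Q^2\Delta)^z$. By Lemmas 3.2 and D.2(b), sorting trees contribute at most $CQ^{7p}(k/K)^{z-1}r^z$. Both bounds are $O(k^{z-1}r^z)$ by (2.1).

*Alternative 2: long cuts.* The charge is $(2R)^z\psi_{n_0}(v)$, and only states with $r\le R$ matter. The same argument with $\gamma=1$ gives
$$CL^3(k/Q)^{z-1}r^z=O(k^{z-1}r^z).$$

For the last two alternatives, follow the unique path of $c$ up to its first catch. Call this the *primary path*. By Step 7, a cut that catches $c$ and separates it from $x$ has $|x_i-c_i|\ge\ell/(128\bar n)$. Its conditional probability of doing so is therefore at most $\psi_{\bar n}(v)$.

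*Alternative 3: interruptions.* The primary path has at most $3\lambda^5$ big states in which $c$ is not deep. Consider one with $r\le R$. By (D.1) and Lemma B.2, the sum of $(2R)^z\psi_{\bar n}(v)$ over its sweep has conditional expectation at most $CL\bar n^{z-1}r^z$. There are three cases.

- A thick state is never interrupted.
- A thin state has $\bar n\le2\varepsilon k$. It can be interrupted only if one of the next $G$ coins not yet used on its path equals one. Those coins are independent of the path so far and of its sweep. This event has probability at most $G\varepsilon$.
- Any other state has $\bar n\le2k/Q$.

The total contribution is at most
$$C\lambda^5L\big(G\varepsilon^z+Q^{1-z}\big)k^{z-1}r^z.$$
Since $\varepsilon\le2\lambda^{18}/L$ and $z>1$, this is $O(k^{z-1}r^z)$.

*Alternative 4: the main term.* Condition on the start of epoch $e$ of the primary path, and put $y=\|c-o\|$. Only epochs with $r\le y$ matter. Throughout the epoch, $\bar n\le n_e:=k2^{-e}+k/Q$.

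Let $\Theta$ be the integral of the intensity $\tau=AL/R^p$ over the sweep time that the primary path spends in this epoch. By (D.1) and Lemma B.2, the expected charge of the epoch is at most
$$Cy^z\cdot n_e^{z-1}r^zy^{p-z}\cdot\mathbb E\Theta=Cn_e^{z-1}r^z\,y^p\,\mathbb E\Theta.$$

We claim that $y^p\,\mathbb E\Theta\le C$. States with $y^p\le R^p/L$ contribute at most $\sum ALy^p/R^p\le2A$, because the radii halve. In every other state, Lemmas B.1(a) and D.1(d) show that $c$ passes active bands of weight at least
$$(y/4)^p-3R^p/Q\ge\tfrac12(y/4)^p.$$
The first occurrence of such a band moves $c$ to an outer child and ends the epoch. These states therefore contribute at most $2\cdot4^p$ to $y^p\,\mathbb E\Theta$. This proves the claim.

Summing over epochs gives
$$Cr^z\sum_{e<\lambda^3}\big(k2^{-e}+k/Q\big)^{z-1}\le Ck^{z-1}r^z.$$
The inequality $\|x-T(x)\|\le r+Y$ completes the proof. ∎

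## Appendix E. The maximum norm

*Proof of Theorem 4.1.* Fix an optimal clustering with distinct centers. Let $\omega_c$ be the cost of the cluster of $c$, and let $\omega=\sum_c\omega_c>0$. Give $c$ mass $a_c=(\omega_c+\omega/k)^{1/z}$. By Hölder's inequality, the total mass $S_0$ satisfies
$$S_0^z\le2k^{z-1}\omega,\qquad\text{and hence}\qquad a_c\ge S_0/(2k).$$

Consider a node with at least two centers, of total mass $S$ and $\ell_\infty$ diameter $\Delta$. A point first separated from its center $c$ here ends at distance at most $\|x-c\|_\infty+\Delta$ from its assigned center. Charge it $\Delta^z$. It suffices to bound all charges by $C_zk^{z-1}\omega$.

Choose a coordinate $i$ of range $\Delta$. Translate and reflect it so that the range is $[0,\Delta]$ and a weighted median is at least $\Delta/2$. Let $F(t)$ be the mass of the centers with coordinate less than $t$. Then $F(\Delta/2)\le S/2$, and $F(t)\ge S/(2k)$ for all $t>0$.

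Put $\alpha=1-1/z$ and $\kappa=(1-2^{-\alpha})/4$. Starting at $t=\Delta/2$, set $\ell=\kappa\Delta(F(t)/S)^\alpha$. Stop if $F(t-\ell)\ge F(t)/2$. Otherwise replace $t$ by $t-\ell$ and repeat. The mass more than halves at each repetition, so the lengths sum to at most $\Delta/4$. Since $F$ is bounded below on $(0,\infty)$, the procedure stops. Write $F=F(t)$ for the final mass.

Call a center *local* if its coordinate belongs to $[t-\ell,t)$. From the middle half of this interval, delete the neighborhood of radius $\rho_c=\ell a_c/(8F)$ around each local center. A set of length at least $\ell/4$ remains.

A threshold $\theta$ separates at most $a_c^z/|\theta-c_i|^z$ points from their center $c$. Averaged over the remaining set, the number of separated points with local centers is at most
$$\frac4\ell\sum_{c\text{ local}}a_c^z\,\frac{2\rho_c^{1-z}}{z-1}\le\frac{(8F/\ell)^z}{z-1}.$$
Choose a threshold that attains this bound. The local charges are then at most $C_zFS^{z-1}$.

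The left child has mass $M\in[F/2,F]$. Since $M\le S/2$,
$$S^z-(S-M)^z-M^z\ge(1-2^{1-z})MS^{z-1}.$$
The local charges therefore telescope over the tree to at most $C_zS_0^z$.

A separated point whose center is not local has $\|x-c\|_\infty\ge\ell/4\ge\kappa\Delta(2k)^{-\alpha}/4$. Its charge is at most $C_zk^{z-1}\|x-c\|_\infty^z$. Every point is charged at most once, which completes the proof. ∎

## Appendix F. Lower bounds and the classification

*Proof of Proposition 4.2.* Form $k$ centers by taking an independent uniform permutation of $\{1,\dots,k\}$ in each coordinate. Two given centers differ by at least $k/4$ in a given coordinate with probability at least $1/2$. By Hoeffding's inequality, they have fewer than $d/4$ such coordinates with probability at most $e^{-d/8}\le k^{-2}$. We can therefore fix centers whose pairwise distances are all at least
$$D=kd^{1/p}/16.$$

Let $V$ be either $\{(1,\dots,1)\}$ or the standard basis, and let $\rho$ be the common norm of its elements. The data consist of every center $c$ and every point $c+v$ with $v\in V$. The optimal cost is at most $k|V|\rho^z$. We show that
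$$\mathrm{PoE}_{p,z}(k,d)\ge\frac{(D/4)^z}{k|V|\rho^z}.\tag{F.1}$$
If $D<2\rho$, the right side is below one. Assume $D\ge2\rho$.

Consider a tree with at most $k$ leaves. If two centers share a leaf, that leaf contains two data points at distance at least $D$. Otherwise every leaf contains exactly one center, so the root threshold $(i,\theta)$ satisfies $1\le\theta<k$. Take the center with $c_i=\lfloor\theta\rfloor$ and a vector $v\in V$ with $v_i=1$. The root separates $c+v$ from $c$. Thus $c+v$ shares a leaf with another center, at distance at least $D-\rho\ge D/2$.

In either case, some data point is at distance at least $D/4$ from the center chosen for its leaf. This proves (F.1). The two choices of $V$ give $64^{-z}k^{z-1}$ and $64^{-z}k^{z-1}d^{z/p-1}$. ∎

*Proof of Theorem 4.3.* Proposition 4.2 gives the lower bound, and Theorem 4.1 gives the upper bound for $p=\infty$. For $1<z\le p<\infty$, apply Theorem 3.3 to the optimal centers and sum over the data.

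For $z>p$, apply Theorem 3.3 in the norm $\ell_z$ with power $z$. Since $\|u\|_z\le\|u\|_p\le d^{1/p-1/z}\|u\|_z$, every point $x$ and center $c$ satisfy
$$\mathbb E\|x-T(x)\|_p^z\le d^{z/p-1}\,\mathbb E\|x-T(x)\|_z^z\le C_z\,d^{z/p-1}k^{z-1}\|x-c\|_p^z.$$
Summing over the data completes the proof. ∎
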